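\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{Exact Prefix-Tuning of Pretrained Transformers\\ by Polynomial Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Prefix-tuning adapts a frozen language model by giving its attention heads
additional keys and values. Lam, Wang and Zhou recently studied the following
question: {\it if a pretrained Transformer generates a sequence $\mathtt{y}$
from some input, can a prefix make it generate $\mathtt{y}$ from another?}
They showed that it can, under a distinctness condition on the queries and,
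for models with residual connections, a condition on how the two inputs end.
Their proof repeats a prefix until the input becomes negligible, and then
appeals to continuity. In this work, we give a shorter proof that cancels the
input instead. At each head, the prefix values are the coefficients of one
Lagrange interpolation polynomial, and no limit or error estimate is needed.
Under the same hypotheses, the resulting prefix is only as long as
$\mathtt{y}$ and reproduces the desired logits exactly.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are usually trained once and then adapted to many
tasks. Updating all of their weights for each task is costly, and so a number
of methods adjust only a few parameters. Prefix-tuning \citep{LL} is one of
them: the weights stay fixed, and each attention layer receives some extra
vectors to attend to.

The basic theoretical question about this method concerns its
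\textbf{expressiveness}. For a single input, it takes the following form.

\begin{problem}
\label{prob}
Fix an autoregressive Transformer, an input $\mathtt{x}$ and an output
$\mathtt{y}$. When is there a prefix with which the Transformer continues
$\mathtt{x}$ by $\mathtt{y}$?
\end{problem}

The universality theorems of \citet{Wang} and \citet{PTB1} concern
Transformers whose weights are chosen for the purpose. \citet{LWZ} treat
arbitrary given weights. Their main theorem produces a prefix for every output
$\mathtt{y}$ that the model generates from some source input, subject to
conditions recalled in Section~\ref{sec:statement}. Their proof, the only one
we know of, has three stages. (i) \textbf{Reduced system:} The terms coming
from the actual tokens are deleted from each attention head. The prefix values
are expanded in the hidden vectors of the source computation, and the
coefficients are found from a family of Vandermonde systems.
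(ii) \textbf{Repetition:} The prefix is repeated $N$ times, so that the effect
of the deleted terms tends to zero as $N\to\infty$. (iii) \textbf{Error
control:} The remaining error is bounded over heads and decoding steps, and is
carried to the predicted tokens by continuity.

In this work, we observe that nothing has to be deleted. Once the lower layers
are fixed, the terms coming from the tokens are known constants, and the
prefix values can subtract them. With the keys of \citet{LWZ}, the unreduced
equations say that a polynomial takes prescribed values at distinct points.
Stage (i) thus becomes Lagrange's formula, and stages (ii) and (iii) disappear.

The plan of matching attention outputs and the choice of keys are due to
\citet{LWZ}. Fitting values for fixed keys, one layer after another, also
appears in the cache compaction method of \citet{Zweiger}.
Appendix~\ref{app:related} describes these and other connections.

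Our contributions are as follows:
\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{LWZ},
consisting of one interpolation formula and an induction over the layers.
\item The proof yields more. For an output of length $k$, the prefix has length
$k$ instead of $Nk$ with $N$ sufficiently large, and the logits are matched
exactly. The same argument applies to grouped-query attention.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Transformer Notation}

A Transformer $\mathcal{T}$ embeds each token as a vector, which depends on
the token and, if there are positional encodings, on its position. The
sequence of vectors then passes through $L$ layers. Each layer has $H$
attention heads, and head $h$ has matrices
$\mathbf{W}^h_Q,\mathbf{W}^h_K,\mathbf{W}^h_V$, whose layer index we suppress.
With inverse temperature $T$, its unnormalized attention weights are
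\begin{equation}
\label{E}
E_h(\mathbf{u},\mathbf{v})
=\exp\Big(\tfrac{T}{\sqrt{d_\text{hidden}}}
(\mathbf{W}^h_Q\mathbf{u})^\top(\mathbf{W}^h_K\mathbf{v})\Big).
\end{equation}
Suppose that the layer receives
$\mathbf{v}_1,\dots,\mathbf{v}_r\in\mathbb{R}^d$, and let
$\mathbf{u}=\mathbf{v}_r$. At the last position, head $h$ outputs
\begin{equation}
\label{head}
\mathbf{o}^h=\mathbf{W}^h_V\,\frac{\mathbf{A}}{B},
\qquad\text{where}\quad
\mathbf{A}=\sum_{i=1}^rE_h(\mathbf{u},\mathbf{v}_i)\mathbf{v}_i,
\quad
B=\sum_{i=1}^rE_h(\mathbf{u},\mathbf{v}_i)>0,
\end{equation}
and the layer outputs $\Phi(\mathbf{u},\mathbf{o}^1,\dots,\mathbf{o}^H)$. The
layer-specific function $\Phi$ combines the heads and applies the residual
connections and the multi-layer perceptron. We allow it to be arbitrary. If
$\mathcal{T}$ has no residual connections, $\Phi$ ignores its first argument.
The other positions are computed in the same way, with or without a causal
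mask. Biases and normalization are covered in Appendix~\ref{app:bias}.

The output of layer $L$ at the last position is the vector of \textbf{logits}.
The predicted token is the one with the largest logit, with ties broken by a
fixed rule. Autoregressive decoding appends this token to the input and runs
the model again.

\subsection{Prefix-Tuning}

We use the generalized prefixes of \citet{LWZ}, which may differ between
heads, and between keys and values. A \textbf{prefix} $\mathcal{S}$ of length
$m$ assigns to each head of each layer $m$ pairs
$(\mathbf{s}_j,\tilde{\mathbf{s}}_j)\in\mathbb{R}^d\times\mathbb{R}^d$,
$0\le j<m$. We call $\mathbf{s}_j$ a key and $\tilde{\mathbf{s}}_j$ a value;
they are fed to $\mathbf{W}^h_K$ and $\mathbf{W}^h_V$, respectively. In the
prefixed model $\mathcal{T}_\mathcal{S}$, the embeddings are unchanged and
\eqref{head} becomes
\begin{equation}
\label{prefixed}
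\mathbf{o}^h=\mathbf{W}^h_V\,
\frac{\mathbf{A}+\sum_{j=0}^{m-1}E_h(\mathbf{u},\mathbf{s}_j)\tilde{\mathbf{s}}_j}
{B+\sum_{j=0}^{m-1}E_h(\mathbf{u},\mathbf{s}_j)}.
\end{equation}
The input of a layer depends only on the tokens and on the prefix in the
layers below it.

\subsection{Main Theorem}
\label{sec:statement}

Fix a \textbf{source input} $\mathtt{x}'=(\mathtt{x}'_1,\dots,\mathtt{x}'_p)$,
a \textbf{user input} $\mathtt{x}=(\mathtt{x}_1,\dots,\mathtt{x}_n)$ and a
\textbf{target output} $\mathtt{y}=(\mathtt{y}_1,\dots,\mathtt{y}_k)$. For
$0\le t<k$, we compare two computations:
\[
\text{source run $t$: }\ \mathcal{T}\text{ on }
(\mathtt{x}',\mathtt{y}_1,\dots,\mathtt{y}_t),
\qquad
\text{user run $t$: }\ \mathcal{T}_\mathcal{S}\text{ on }
(\mathtt{x},\mathtt{y}_1,\dots,\mathtt{y}_t).
\]
Thus $\mathcal{T}$ generates $\mathtt{y}$ from $\mathtt{x}'$ when every source
run $t$ predicts $\mathtt{y}_{t+1}$, and Problem~\ref{prob} asks the same of
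the user runs.

Let $\mathbf{u}^{(0)}_t$ be the embedding of the last token in user run $t$.
For $l\ge1$, let $\mathbf{u}^{(l)}_t$ be the output of layer $l$ at the last
position in source run $t$. None of these vectors depends on $\mathcal{S}$.
The distinctness condition at head $h$ of layer $l$ is that, for some
$\mathbf{s}\in\mathbb{R}^d$,
\begin{equation}
\label{distinct}
\text{the $k$ numbers }E_h(\mathbf{u}^{(l-1)}_t,\mathbf{s}),\quad 0\le t<k,
\quad\text{are distinct.}
\end{equation}
This is condition (10) of \citet{LWZ}. They write
$\mathbf{x}_n,\mathbf{y}_1,\dots,\mathbf{y}_{k-1}$ for these $k$ vectors,
which supply the queries of the user runs once the lower layers have been
matched.

\begin{theorem}
\label{main}
Suppose that $\mathcal{T}$ generates $\mathtt{y}$ from $\mathtt{x}'$ and that
\eqref{distinct} holds at every head. If $\mathcal{T}$ has residual
connections, assume $\mathtt{x}_n=\mathtt{x}'_p$; if it has both residual
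connections and positional encodings, assume also $p=n$. Then there is a
prefix $\mathcal{S}$ of length $k$ for which user run $t$ and source run $t$
have the same logits, for every $0\le t<k$. In particular,
$\mathcal{T}_\mathcal{S}$ generates $\mathtt{y}$ from $\mathtt{x}$.
\end{theorem}

The last assertion is Theorem 2.1 of \citet{LWZ}.\footnote{They state the two
side conditions together. Their proof uses $\mathtt{x}_n=\mathtt{x}'_p$
whenever there are residual connections, and their Example 1 shows that it
cannot be dropped even when there are no positional encodings.} The bound on
the length and the equality of the logits are by-products of our proof.
Because the logits are equal, we need neither continuity of $\Phi$ nor a
strict maximum among the source logits, both of which an approximation
argument uses.

\section{Exact Attention Matching}
\label{sec:matching}

In this section, we explain the construction at one head. The complete proof
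of Theorem~\ref{main} is in Appendix~\ref{app:proof}, and uses only the
definitions of Section~\ref{sec:background}.

\subsection{Matching Equations}

Suppose that the lower layers have been matched, so that in user run $t$ the
input of layer $l$ ends in $\mathbf{u}_t=\mathbf{u}^{(l-1)}_t$. Let
$\mathbf{A}_t$ and $B_t$ be the sums \eqref{head} for head $h$ in this run. In
source run $t$, the head outputs $\mathbf{W}^h_V\mathbf{b}_t$ for some vector
$\mathbf{b}_t$. By \eqref{prefixed}, the two outputs agree if
\begin{equation}
\label{matching}
\sum_jE_h(\mathbf{u}_t,\mathbf{s}_j)\,\tilde{\mathbf{s}}_j
=\Big(B_t+\sum_jE_h(\mathbf{u}_t,\mathbf{s}_j)\Big)\mathbf{b}_t-\mathbf{A}_t .
\end{equation}
The right-hand side does not involve the values. Hence, once the keys are
chosen, the token terms $\mathbf{A}_t$ and $B_t$ are no obstacle, however
large they are.

\subsection{Converting into an Interpolation Problem}

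Take the keys $\mathbf{s}_j=j\mathbf{s}$ for $0\le j<k$, and put
$z_t=E_h(\mathbf{u}_t,\mathbf{s})$. The left-hand side of \eqref{matching} is
then the value at $z_t$ of the polynomial
\[
\mathbf{P}(z)=\tilde{\mathbf{s}}_0+\tilde{\mathbf{s}}_1z+\dots
+\tilde{\mathbf{s}}_{k-1}z^{k-1}.
\]
So \eqref{matching} prescribes a polynomial of degree less than $k$ at $k$
points, and \eqref{distinct} says that these points are distinct. For
instance, when $k=1$ the prefix is the single key $\mathbf{0}$ with the value
$(B_0+1)\mathbf{b}_0-\mathbf{A}_0$.

\section{Algorithm}

The construction is explicit. First carry out the source runs and record the
vectors $\mathbf{b}_t$ at every head. Then, for $l=1,\dots,L$:
\begin{enumerate}
\item Compute the inputs of layer $l$ in the user runs, with the prefix
already chosen in the lower layers.
\item At each head, take $\mathbf{s}$ as in \eqref{distinct} and use the keys
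$\mathbf{0},\mathbf{s},\dots,(k-1)\mathbf{s}$.
\item Interpolate the right-hand sides of \eqref{matching} at
$z_0,\dots,z_{k-1}$, and use the coefficients as the values.
\end{enumerate}

The values depend on the whole user input, as both Theorem~\ref{main} and the
original statement allow. In the construction of \citet{LWZ}, the tokens
$\mathtt{x}_1,\dots,\mathtt{x}_{n-1}$ affect only the required number of
repetitions, which is an advantage when the input is not known beforehand.
They also report that keys in arithmetic progression behave badly in numerical
computation. Our results concern real arithmetic, and we make no experimental
claims.

\section{Extension to Grouped-Query Attention}

In grouped-query attention \citep{GQA}, the heads are divided into groups of
size $G$. The heads of a group share $\mathbf{W}_K$, $\mathbf{W}_V$ and the
prefix. \citet{LWZ} study this architecture experimentally, and it is not
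covered by their theorem.

Replace \eqref{distinct} by the assumption that, for each group, some
$\mathbf{s}$ makes the $Gk$ numbers
$z_{h,t}=E_h(\mathbf{u}^{(l-1)}_t,\mathbf{s})$ distinct, where $h$ ranges over
the group and $0\le t<k$. Then Theorem~\ref{main} holds with a shared prefix
of length $Gk$. Indeed, in its proof we give the group the keys $j\mathbf{s}$,
$0\le j<Gk$, and apply Proposition~\ref{prop} once, with $m=Gk$ and one
equation for each pair $(h,t)$. This matches all heads of the group, and the
induction is unchanged. We do not treat models that normalize the projected
keys, for which $E_h(\mathbf{u},j\mathbf{s})=E_h(\mathbf{u},\mathbf{s})^j$
fails.

\section{Conclusions}

We have reproved the expressiveness theorem of \citet{LWZ} without
approximation. A prefix does not have to draw attention away from the input in
order to control a head, because its values can cancel what the input
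contributes. Doing so at $k$ decoding steps is polynomial interpolation at $k$
points.

\appendix

\section{Proof of the Main Theorem}
\label{app:proof}

\begin{proposition}
\label{prop}
Let $z_0,\dots,z_{m-1}$ be distinct positive numbers, and let $B_t>0$ and
$\mathbf{A}_t,\mathbf{b}_t\in\mathbb{R}^d$ for $0\le t<m$. There are
$\tilde{\mathbf{s}}_0,\dots,\tilde{\mathbf{s}}_{m-1}\in\mathbb{R}^d$ such that
\[
\frac{\mathbf{A}_t+\sum_{j=0}^{m-1}z_t^j\,\tilde{\mathbf{s}}_j}
{B_t+\sum_{j=0}^{m-1}z_t^j}=\mathbf{b}_t
\qquad\text{for all }0\le t<m.
\]
\end{proposition}

\begin{proof}
Put $\mathbf{c}_t=(B_t+\sum_jz_t^j)\mathbf{b}_t-\mathbf{A}_t$, and let
$\tilde{\mathbf{s}}_j$ be the coefficient of $z^j$ in the Lagrange polynomial
\[
\mathbf{P}(z)=\sum_{t=0}^{m-1}\mathbf{c}_t\prod_{i\ne t}\frac{z-z_i}{z_t-z_i}.
\]
Then $\sum_jz_t^j\tilde{\mathbf{s}}_j=\mathbf{P}(z_t)=\mathbf{c}_t$, which is
the required equation.
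\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We choose the prefix one layer at a time so that, for every $t$, the last
vector of user run $t$ after $l$ layers is $\mathbf{u}^{(l)}_t$. For $l=0$
this holds by definition, and for $l=L$ it is the equality of the logits.

Suppose that layers $1,\dots,l-1$ have been treated. The input of layer $l$ in
user run $t$ is now fixed, and it ends in $\mathbf{u}^{(l-1)}_t$. Consider a
head $h$ of this layer. Let $\mathbf{A}_t,B_t$ be its sums \eqref{head} in
user run $t$, and let $\mathbf{b}_t$ be its quotient $\mathbf{A}/B$ in source
run $t$. Take $\mathbf{s}$ from \eqref{distinct}, so that the positive numbers
$z_t=E_h(\mathbf{u}^{(l-1)}_t,\mathbf{s})$ are distinct. Give the head the
keys $\mathbf{s}_j=j\mathbf{s}$, $0\le j<k$, and the values from
Proposition~\ref{prop} with $m=k$. By \eqref{E} we have
$E_h(\mathbf{u}^{(l-1)}_t,\mathbf{s}_j)=z_t^j$. Hence, by \eqref{prefixed},
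the head outputs $\mathbf{W}^h_V\mathbf{b}_t$ in user run $t$, just as in
source run $t$.

Once this is done for all heads, the arguments
$\mathbf{o}^1,\dots,\mathbf{o}^H$ of $\Phi$ agree in the two runs. Its first
argument matters only if there are residual connections, and then it agrees
too. For $l\ge2$, this is the induction hypothesis. For $l=1$, both runs end
in the same token ($\mathtt{x}_n=\mathtt{x}'_p$ or $\mathtt{y}_t$) and, if
there are positional encodings, at the same position $n+t=p+t$. Therefore
layer $l$ outputs $\mathbf{u}^{(l)}_t$ at the last position of user run $t$.
\end{proof}

\section{Biases and Normalization}
\label{app:bias}

Like the original theorem, Theorem~\ref{main} remains true when the attention
heads have biases. A key bias multiplies all the weights in \eqref{prefixed}
by the same positive number, so it cancels; we omit it from $E_h$, including
in \eqref{distinct}. With a query bias, $\log E_h(\mathbf{u},\mathbf{s})$ is
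still linear in $\mathbf{s}$, which is the only property of \eqref{E} that we
used. A value bias adds the same vector to the head output in both runs,
because the normalized weights sum to one.

Normalization after the attention module is part of $\Phi$. If the token
vectors are normalized before they enter the module, we use the normalized
vectors in \eqref{head}, \eqref{prefixed} and \eqref{distinct}. The prefix
enters the module directly, so the proof is the same.

\section{Relationship to Earlier Work}
\label{app:related}

\paragraph{The original proof.}
From \citet{LWZ} we take the theorem and its hypotheses, the idea of
reproducing the head outputs of the source computation, and the keys
$j\mathbf{s}$. Lagrange's formula is the explicit inverse of their Vandermonde
matrix. The difference lies in the equations being solved. They solve
\eqref{matching} with $\mathbf{A}_t$ and $B_t$ replaced by zero, and must then
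make the resulting error small. We keep these terms, which is possible because
the layers are treated in order.

\paragraph{Attention matching and interpolation.}
The splitting of a prefixed head into a token part and a prefix part, as in
\eqref{prefixed}, is standard \citep{He,PTB2}. \citet{Zweiger} compress a
key-value cache by fixing keys and fitting values by least squares. Their
``on-policy'' variant processes the layers in order, as we do. Also for
compression, \citet{SG} interpolate the numerator and denominator of attention
at selected keys, using additional normalization weights. \citet{Nadali}
approximate arbitrary outputs at distinct unit queries by writing cache
entries, when the head attends to those entries alone. These results concern
compression or a single attention map, and do not give Theorem~\ref{main}.

\end{document}
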